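# A Short Proof of the Polynomial Complexity of the Transform Likelihood Ratio Method for Weibull Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kroese and Rubinstein analyzed the *transform likelihood ratio* (TLR) estimator of the probability that the sum of two i.i.d. standard Weibull variables with shape $0<a<1$ exceeds a level $\gamma$. They showed that the best twisting parameter is asymptotically $1-2\gamma^{-a}$, and that the squared coefficient of variation then grows like $\gamma^{2a}$. We give a short, self-contained proof for any fixed number $n\ge 2$ of summands. Polynomial complexity and the optimal parameter both follow from two one-line bounds, without any tail asymptotics. One application of dominated convergence then gives the exact growth rate and its constant.

**Keywords.** Rare Events, Importance Sampling, Weibull Distribution, Variance Minimization, Polynomial Complexity

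## 1 Introduction

In insurance and queueing models one often needs the probability that a sum of heavy-tailed variables exceeds a high level $\gamma$. When it is estimated by *importance sampling* (IS), the required sample size is governed by the *squared coefficient of variation* (SCV) of the estimator. The estimator has *polynomial complexity* if its SCV is bounded by a polynomial in $\gamma$.

The TLR method of Kroese and Rubinstein [7] expresses Weibull summands as powers of exponential variables and twists the latter exponentially. For two summands with shape $a<1$, the appendix of [7] shows that the twist $1-2\gamma^{-a}$ is asymptotically best and gives an SCV of order $\gamma^{2a}$. For $n$ summands it conjectures the twist $1-n\gamma^{-a}$ and the order $\gamma^{na}$. The proof quotes the *sub-exponentiality* of the Weibull distribution, cuts the rare event into regions of three types, and estimates a double integral over each.

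The same change of measure occurs in the *hazard rate twisting* of Juneja and Shahabuddin [6], which Ben Rached et al. [3] extended to non-identical summands. There the twist is chosen to minimize an upper bound on the second moment, and in [3] its closeness to the true minimizer is examined numerically. Asmussen, Kroese and Rubinstein [2] treat general $n$, and obtain the *cross-entropy* (CE) parameter from the sub-exponential description of a large sum. Chan, Glynn and Kroese [4] show in several models that the CE and *variance minimization* (VM) parameters agree asymptotically. In view of [2, 4], we claim no priority for the passage to general $n$.

Our purpose is to simplify the proof. The quickest earlier route known to us rewrites the second moment as a multiple of another tail probability, by formula (28) of [7], and then applies sub-exponentiality to both tails. (We recall arguments of this type from [2, 4], but have not rechecked their details.) That route leaves the main work to the sub-exponential theorem. To locate the true minimizer, it also needs the approximation to be uniform in the twist.

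The point of this note is that the variance can be minimized *without being approximated*. The minimizer is determined by a conditional mean, and Jensen's inequality pins this mean down using only the two bounds that give polynomial complexity. The argument applies even to exponential summands, which are not sub-exponential. For the exact growth rate we take the limit of a single integral, which gives the probability and the second moment together. No result on heavy tails is quoted anywhere.

Section 2 defines the estimator and states the theorem. Section 3 proves polynomial complexity and locates the optimal twist. Section 4 finds the exact growth of the SCV.

## 2 The TLR Estimator for a Sum of Weibulls

Fix $n\ge2$ and $0<a<1$. Let $Z_1,\dots,Z_n$ be i.i.d. $\mathsf{Exp}(1)$, so that $X_i=Z_i^{1/a}$ has the Weibull tail $\mathrm e^{-x^a}$. Any other common scale can be absorbed into the level $\gamma>0$. We wish to estimate

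$$\ell=\mathbb P(A),\qquad A=\{X_1+\dots+X_n\ge\gamma\}.$$

Throughout we write

$$t=\gamma^a,\qquad T=Z_1+\dots+Z_n .$$

The TLR estimator with twist $\theta\in[0,1)$ draws the $Z_i$ from the exponential distribution with rate $1-\theta$ and returns $I_AW$, where $W=(1-\theta)^{-n}\mathrm e^{-\theta T}$ is the likelihood ratio. Let $\mathbb E_\theta$ denote expectation under the twisted distribution, and $\mathbb E$ under the original one. The estimator is unbiased, with second moment

$$V(\theta)=\mathbb E_\theta[I_AW^2]=(1-\theta)^{-n}\,\mathbb E\big[I_A\,\mathrm e^{-\theta T}\big].\tag{1}$$

In particular $V(0)=\ell$. The SCV of one replication is

$$\kappa^2(\theta)=\frac{V(\theta)}{\ell^2}-1,$$

and averaging $N$ replications divides it by $N$. In limit statements, $f\sim g$ means $f/g\to1$ as $\gamma\to\infty$.

**Theorem 2.1** *Fix $n\ge2$ and $0<a<1$, and let $t=\gamma^a$.*

**(a)** *(Polynomial complexity.) For $0<c\le t$,*

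$$\kappa^2(1-c/t)\le \mathrm e^c\,(t/c)^n .$$

**(b)** *(Optimal twist.) For $t>n$ the variance has a unique minimizer $\theta^*$ in $[0,1)$, and*

$$t\;\le\;\frac{n}{1-\theta^*}\;\le\;\Big(1+\frac1t\Big)\big(t+n\ln(1+t)\big).\tag{2}$$

*In particular, $(1-\theta^*)\,t\to n$ as $\gamma\to\infty$.*

**(c)** *(Exact growth.) If $\theta=\theta(\gamma)$ satisfies $(1-\theta)\,t\to c\in(0,\infty)$, then*

$$\kappa^2(\theta)\sim\frac{\mathrm e^{c}}{n\,(2c)^n}\,\gamma^{na}.$$

*This applies with $c=n$ both to $\theta^*$ and to $1-n\gamma^{-a}$.*

The case $n=2$ contains the result of [7], and the general case contains the conjecture made there.

## 3 Polynomial Complexity and the Optimal Twist

In this section we use only two facts about the rare event:

$$\ell\ge \mathrm e^{-t},\qquad\qquad T\ge t\ \text{ on } A.\tag{3}$$

The first holds because $A$ contains $\{Z_1\ge t\}$. The second holds because $\sum_i X_i^a\ge(\sum_i X_i)^a$ for $a\le1$. Bounds of this kind underlie [3, 6], and part (a) is the usual likelihood ratio estimate.

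**Proof of (a).** By (1) and (3),

$$\frac{V(\theta)}{\ell^2}\le\frac{\mathrm e^{-\theta t}}{(1-\theta)^n\,\ell}\le\frac{\mathrm e^{(1-\theta)t}}{(1-\theta)^n}.$$

Put $1-\theta=c/t$. ∎

For part (b) we start from the standard first-order condition for an exponential twist; see for example Fuh, Teng and Wang [5].

**Proof of (b).** Since $T$ has finite moments, we may differentiate (1) under the expectation:

$$(\ln V)'(\theta)=\frac n{1-\theta}-m(\theta),\qquad m(\theta)=\frac{\mathbb E[I_A\,T\,\mathrm e^{-\theta T}]}{\mathbb E[I_A\,\mathrm e^{-\theta T}]}.$$

Under the probability measure proportional to $I_A\mathrm e^{-\theta T}d\mathbb P$, the variable $T$ has mean $m(\theta)$ and variance $-m'(\theta)$. So $m$ is non-increasing, and $m\ge t$ by (3). Hence $(\ln V)'$ increases strictly and continuously from $n-m(0)<0$ to $+\infty$. Its zero is the unique minimizer $\theta^*$, and

$$t\le\frac n{1-\theta^*}=m(\theta^*)\le m(0)=\mathbb E[T\mid A].$$

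For $0<\lambda<1$, Jensen's inequality and (3) give

$$\mathrm e^{\lambda m(0)}\le\mathbb E[\mathrm e^{\lambda T}\mid A]\le\frac{\mathbb E\,\mathrm e^{\lambda T}}{\ell}\le\frac{\mathrm e^{t}}{(1-\lambda)^n}.$$

Choosing $\lambda=t/(1+t)$ and taking logarithms yields (2). ∎

**Remark 3.1 (Cross-entropy)** The CE parameter maximizes $\mathbb E[I_A\{n\ln(1-\theta)-(1-\theta)T\}]$, so it solves $n/(1-\theta)=m(0)$. It therefore also satisfies (2). This gives a direct reason for the agreement of the CE and VM parameters in the present model; compare [2, 4].

**Remark 3.2 (Other distributions)** Let $X_i=\Lambda_i^{-1}(Z_i)$, where each hazard function $\Lambda_i$ is an increasing concave bijection of $[0,\infty)$, and put $t=\min_i\Lambda_i(\gamma)$. Then $\ell\ge\max_i\mathbb P(X_i\ge\gamma)=\mathrm e^{-t}$. Also $Z_i\ge t\min(1,X_i/\gamma)$ by concavity and monotonicity, so $T\ge t$ on $A$. Thus (3) holds, and parts (a) and (b) follow with this $t$ and the same proofs. This covers Pareto summands, and Weibull summands with arbitrary scales and shapes $a_i\le1$.

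## 4 The Exact Growth of the SCV

We single out the largest summand by symmetry, as Asmussen and Kroese do in [1], and measure the corresponding $Z_i$ from the level $t$. The use of dominated convergence is in the spirit of Pitman [8].

**Proof of (c).** Put $p=1/a>1$. By symmetry, the expectation in (1) is $n$ times its part where $Z_n$ is largest. Write $z_n=t+y$ and $r=z_1+\dots+z_{n-1}$. Then

$$V(\theta)=\frac{n\,\mathrm e^{-(1+\theta)t}}{(1-\theta)^n}\,J,\qquad J=\int_{B_t}\mathrm e^{-(1+\theta)(r+y)}\,dy\,dz_1\cdots dz_{n-1},\tag{4}$$

where $B_t$ consists of the points $(z_1,\dots,z_{n-1},y)\in[0,\infty)^{n-1}\times\mathbb R$ with

$$\max_{i<n}z_i\le t+y,\qquad \sum_{i<n}z_i^p\ge t^p-(t+y)^p .$$

A fixed point with $y\ge0$ lies in $B_t$ for all large $t$. A fixed point with $y<0$ lies outside $B_t$ for all large $t$, because $t^p-(t+y)^p\ge|y|\,t^{p-1}\to\infty$. So the indicator of $B_t$ tends pointwise to that of $[0,\infty)^n$.

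On $B_t$, convexity of $x^p$ and maximality of $z_n$ give

$$(z_n+ar)^p\;\ge\; z_n^p+z_n^{p-1}r\;\ge\;\sum_{i=1}^n z_i^p\;\ge\; t^p .$$

Thus $y\ge-ar$, and in particular $r+y\ge0$. For all $t$ and $\theta$, the integrand of $J$ is therefore bounded on $B_t$ by $\mathrm e^{-r-y}I_{\{y\ge-ar\}}$. Integrating first over $y$, we find that this function has integral

$$\int_{[0,\infty)^{n-1}}\mathrm e^{-(1-a)r}\,dz_1\cdots dz_{n-1}=(1-a)^{-(n-1)}<\infty .$$

By dominated convergence, $J\to(1+\theta_0)^{-n}$ whenever $t\to\infty$ and $\theta\to\theta_0\in[0,1]$.

Now apply (4), first with $\theta=0$ and then with $(1-\theta)t\to c$, in which case $\theta_0=1$:

$$\ell\sim n\,\mathrm e^{-t},\qquad V(\theta)\sim n\,\mathrm e^{c-2t}\Big(\frac t{2c}\Big)^n .$$

Hence $V(\theta)/\ell^2\sim \mathrm e^c\,t^n/\big(n(2c)^n\big)$. This tends to infinity, so $\kappa^2(\theta)$ has the same asymptotics. ∎

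**Remark 4.1 (Two summands)** For $n=c=2$ we obtain

$$\kappa^2\sim\frac{\mathrm e^2}{32}\,\gamma^{2a}.$$

The constant $\mathrm e^2/64$ displayed in the appendix of [7] accounts for only one of the two symmetric regions in which a single summand exceeds $\gamma$. The missing factor 2 affects neither the order of growth nor the optimal twist found there.

## References

[1] S. Asmussen and D.P. Kroese. Improved algorithms for rare event simulation with heavy tails. *Advances in Applied Probability*, 38:545–558, 2006.

[2] S. Asmussen, D.P. Kroese, and R.Y. Rubinstein. Heavy tails, importance sampling and cross-entropy. *Stochastic Models*, 21:57–76, 2005.

[3] N. Ben Rached, F. Benkhelifa, A. Kammoun, M.-S. Alouini, and R. Tempone. A fast simulation method for the sum of subexponential distributions. arXiv:1406.4689, 2014.

[4] J.C.C. Chan, P.W. Glynn, and D.P. Kroese. A comparison of cross-entropy and variance minimization strategies. *Journal of Applied Probability*, 48A:183–194, 2011.

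[5] C.-D. Fuh, H.-W. Teng, and R.-H. Wang. Efficient importance sampling for rare event simulation with applications. arXiv:1302.0583, 2013.

[6] S. Juneja and P. Shahabuddin. Simulating heavy tailed processes using delayed hazard rate twisting. *ACM Transactions on Modeling and Computer Simulation*, 12:94–118, 2002.

[7] D.P. Kroese and R.Y. Rubinstein. The transform likelihood ratio method for rare event simulation with heavy tails. *Queueing Systems*, 46:317–351, 2004.

[8] E.J.G. Pitman. Subexponential distribution functions. *Journal of the Australian Mathematical Society, Series A*, 29:337–347, 1980.
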